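# EF1 and Pareto-optimality for Additive Mixed Manna with an Individually Rational Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the division of indivisible items that agents may like or dislike. An allocation is *individually rational* (IR) if it gives no agent negative utility. Our main result is that, for any number of agents with additive utilities, every problem with an IR allocation has one that is also *envy-free up to one item* (EF1) and *Pareto-optimal* (PO). This covers all additive problems in which at least one agent values the whole manna non-negatively. The allocation maximises Nash welfare over the IR allocations. The proof also gives marginal EF1 for submodular utilities of arbitrary sign, and weak weighted EF1 for additive utilities with unequal entitlements.

We add two negative results on equitability for additive problems without an IR allocation. Equitability up to one item can be incompatible with PO even when all agents agree on the strict sign of every item. Jealousy-freeness up to one item is known to be compatible with PO in such problems, but we show that computing this combination is strongly NP-hard, even for bads alone.

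## 1 Introduction

Think of heirs who must divide an estate. It holds a house and some savings, but also a loan and a lawsuit. One heir would love to keep the family dog, while another is allergic to it. Or think of a department that hands out offices and sabbaticals together with committee duties. In both cases, indivisible items of either sign must all be assigned. Such a collection is called a *mixed manna*.

These situations often share a second feature: the manna can be divided so that nobody is worse off than with nothing. Heirs would otherwise decline the estate. Such a division is *individually rational* (IR), but it may be very unfair. For example, if one heir finds the whole estate acceptable, then giving everything to that heir is IR.

The standard goal is an allocation that is envy-free up to one item (EF1) and Pareto-optimal (PO). For additive goods, one obtains it by maximising the product of utilities, known as the Nash welfare [Caragiannis et al., 2019]. For additive bads, one obtains it by a fixed-point argument [Mahara, 2026]. Neither proof applies when goods and bads occur together.

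Aleksandrov [2020] asked which combinations of EF1, PO and jealousy-freeness up to one item (JF1) are attainable for mixed manna. He noted that Nash welfare can fail in this setting and turned to the leximin solution. With it, he obtained PO and a strengthening of EF1 for two agents with additive utilities who assign the same total $c$ to the manna.

We show that EF1 and PO are attainable for any number of agents with additive utilities when $c\ge 0$, and more generally whenever an IR allocation exists. Nash welfare does achieve them, provided that it is maximised over IR allocations. The classical proof moves one item from an envied agent to an envious one, and this step fails in the presence of bads. We move a *package* of goods and bads instead. The package may contain many items, but it costs its owner no more than a single item does.

## 2 Our contributions

Table 1 lists our results. They address the following question.

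> *Question: Which fairness properties can be combined with PO when the manna can be divided so that nobody loses?*

| properties | utilities | assumption | result |
|---|---|---|---|
| EF1$^g$+PO, hence EF1+PO | additive | IR allocation exists | ✓, Nash (Cor 1) |
| marginal EF1+PO | submodular, any sign | IR allocation exists | ✓, Nash (Thm 1) |
| weak weighted EF1+PO | additive | IR allocation exists | ✓, weighted Nash (Thm 2) |
| EF1+fPO | normalised additive | $c>0$, 3 agents | × (Prop 1) |
| EF1$^g$+PO | normalised additive | $c>0$ | strongly NP-hard (Thm 3) |
| EQ1+PO | additive, pure goods and bads | IR allocation exists | ✓, leximin (Rem 2) |
| EQ1+PO | normalised additive, pure items | $c<0$, 3 agents | × (Prop 2) |
| JF1+PO | additive, pure bads | none | strongly NP-hard (Thm 4) |

*Table 1: ✓ means that an allocation always exists, and × that it may not. Section 4 defines the properties.*

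We begin with envy.

- With additive utilities and an IR allocation, every Nash allocation is EF1 and PO (Corollary 1). Removing the owner's favourite item from a bundle eliminates the envy of all other agents at once.
- This follows from a theorem for submodular utilities, which need be neither monotone nor non-negative (Theorem 1). For additive utilities, there is also a weighted version (Theorem 2).
- PO cannot be strengthened to fractional PO in this result (Proposition 1). Computing a PO allocation in which all envy is eliminated by removing a good is strongly NP-hard (Theorem 3).

We then turn to equitability and jealousy, for additive utilities.

- Equitability up to one item (EQ1) and PO can be incompatible without any zero utilities or mixed items (Proposition 2). This can only happen when no IR allocation exists (Remark 2).
- Computing a JF1 and PO allocation of pure bads is strongly NP-hard, although one always exists (Theorem 4). This answers two questions of Freeman et al. [2020].

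We do not decide whether EF1 and PO are compatible in problems without an IR allocation. For these, we only obtain a bound on envy (Corollary 2).

## 3 Related work

The closest result is that of Caragiannis et al. [2019]. They proved that Nash allocations of goods are PO, EF1 for additive utilities, and marginal EF1 for monotone submodular utilities. We use their treatment of zero utilities and their plan of deriving a contradiction from a transfer. The idea that one removed item can serve all envious agents appears in [Conitzer et al., 2019]. The weighted guarantee for goods is due to Chakraborty et al. [2021].

For divisible mixed manna, Bogomolnaia et al. [2017] distinguished positive, null and negative problems. In positive problems, competitive allocations maximise the product of utilities over non-negative utility profiles. Our main result is an indivisible counterpart of this fact. Grouping indivisible bads with goods has also been used to obtain fairness without efficiency [Aziz et al., 2025].

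For indivisible mixed manna, EF1 and PO are compatible for two additive agents [Aziz et al., 2019; Aleksandrov, 2020]. They are also compatible under restrictions on the values, such as identical or ternary utilities [Aleksandrov and Walsh, 2020]. Hosseini and Sethia [2025] recorded the general question as unresolved even for three agents. Lin et al. [2026] and Teh [2026] posed it again, also with entitlements.

For unrestricted additive values, the literature gives weaker fairness guarantees together with PO. These let an agent add an item to their own bundle or remove one from it [Barman and Verma, 2025], or transfer an item between two bundles [Lin et al., 2026]. Such results go through fractional PO, which Mackenzie and Suzuki [2026] showed to be incompatible with EF1.

EQ1 and PO are compatible for additive pure goods [Freeman et al., 2019] and for additive bads [Freeman et al., 2020], and can be computed in pseudo-polynomial time in both cases. The counter-examples of Freeman et al. [2019] and Hosseini and Sethia [2025] use zero utilities or mixed items. Aleksandrov [2020] showed that leximin is PO and jealousy-free up to any item (JFX) for pure goods and bads. For bads, JF1 and JFX are the notions DEQ1 and DEQX of Freeman et al. [2020], who left open the complexity of computing either one together with PO.

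## 4 Formal preliminaries

### 4.1 Model

There are agents $[n]$ and indivisible items $[m]$. Agent $a$ has a utility function $u_a:2^{[m]}\to\mathbb R$ with $u_a(\emptyset)=0$. We abbreviate $u_a(\{o\})$ to $u_a(o)$.

A set function $f$ is *additive* if $f(S)=\sum_{o\in S}f(\{o\})$ for all $S$. It is *submodular* if
$$f(S\cup\{o\})-f(S)\ \ge\ f(S'\cup\{o\})-f(S')$$
whenever $S\subseteq S'$ and $o\notin S'$. Additive functions are submodular. Utilities are *normalised* if $u_a([m])$ equals the same number $c$ for all agents.

With additive utilities, an item is a *pure good* if everyone values it positively, and a *pure bad* if everyone values it negatively. It is *mixed* if both signs occur. In a problem with *pure goods and bads*, each item is either a pure good or valued non-positively by everyone.

### 4.2 Axiomatic properties

An *allocation* $A=(A_1,\dots,A_n)$ partitions all the items into possibly empty bundles.

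**Definition 1 (IR).** $A$ is *individually rational* if $u_a(A_a)\ge0$ for every $a$.

**Definition 2 (EF1, EF1$^g$).** $A$ is *envy-free up to one item* if, whenever $u_a(A_a)<u_a(A_b)$, some $o\in A_a\cup A_b$ satisfies $u_a(A_a\setminus\{o\})\ge u_a(A_b\setminus\{o\})$. It is *envy-free up to one good* (EF1$^g$) if $o$ can always be taken from $A_b$.

The next two notions compare the agents' utilities for their own bundles. We use them only with additive utilities.

**Definition 3 (EQ1).** $A$ is *equitable up to one item* if, whenever $u_a(A_a)<u_b(A_b)$, some $o\in A_a\cup A_b$ satisfies $u_a(A_a\setminus\{o\})\ge u_b(A_b\setminus\{o\})$.

**Definition 4 (JF1).** $A$ is *jealousy-free up to one item* if, whenever $u_a(A_a)<u_b(A_b)$, one of the following holds:

- some $o\in A_b$ with $u_b(o)>0$ satisfies $u_a(A_a)\ge u_b(A_b\setminus\{o\})$;
- some $o\in A_a$ with $u_a(o)<0$ satisfies $u_a(A_a)\ge u_b(A_b\cup\{o\})$.

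For pure bads, we call $A$ JF$k$ if, for all $a\ne b$, some $S\subseteq A_a$ with $|S|\le k$ satisfies $u_a(A_a)\ge u_b(A_b\cup S)$. For $k=1$, this is JF1.

**Definition 5 (PO, fPO).** $A$ is *Pareto-optimal* if no allocation is weakly better for all agents and strictly better for one. With additive utilities, it is *fractionally Pareto-optimal* if this remains true when items may be split.

We use the standard fact that $A$ is fPO if and only if there are weights $\lambda_1,\dots,\lambda_n>0$ such that each item $o$ goes to an agent maximising $\lambda_au_a(o)$.

### 4.3 Nash and leximin

Suppose that an IR allocation exists. A *Nash allocation* is an IR allocation with as many positive utilities as possible and, subject to this, the largest product of the positive utilities.

Given entitlements $w_1,\dots,w_n>0$, a *weighted Nash allocation* is defined in the same way, with each positive utility $u_a(A_a)$ raised to the power $w_a$. A *leximin* allocation lexicographically maximises the vector of utilities sorted in non-decreasing order.

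**Remark 1.** All three solutions are PO. For the first two, a Pareto improvement of an IR allocation is IR. It either has more positive utilities, or has the same agents with positive utility and a larger product.

Our reductions start from the following NP-complete problem [Garey and Johnson, 1979].

> **3-PARTITION**
> *Data*: integers $q\ge2$, $W\ge1$ and sizes $s_1,\dots,s_{3q}\in\mathbb N$, written in unary, with $W/4<s_j<W/2$ and total size $qW$.
> *Result*: can the sizes be split into $q$ groups, each of total size $W$?

We call a task *strongly NP-hard* if a pseudo-polynomial algorithm for it would imply P = NP.

## 5 Common assumptions

An IR allocation exists whenever some agent has $u_a([m])\ge0$, because that agent can take everything. In particular, one exists under normalisation with $c\ge0$. With additive utilities, one also exists if every item is weakly liked by somebody. Neither condition is necessary.

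**Example 1.** Both agents below value the manna at $-8$, and two items are pure bads.

| | $o_1$ | $o_2$ | $o_3$ | $o_4$ |
|---|---|---|---|---|
| agent 1 | $3$ | $-2$ | $0$ | $-9$ |
| agent 2 | $0$ | $-9$ | $3$ | $-2$ |

Nevertheless, $(\{o_1,o_2\},\{o_3,o_4\})$ gives utility $1$ to each. ⋄

For additive pure goods, an allocation that is not EF1 can always be improved, in the Nash order, by moving one item. This is false for mixed manna.

**Example 2.** Let $A=(\{o_1\},\{o_2,o_3,o_4\})$ in the following problem.

| | $o_1$ | $o_2$ | $o_3$ | $o_4$ |
|---|---|---|---|---|
| agent 1 | $1$ | $4$ | $4$ | $-2$ |
| agent 2 | $1$ | $3$ | $3$ | $-4$ |

The utilities are $(1,2)$. Agent 1 values $A_2$ at $2$ or more after any single removal, so $A$ is not EF1. Moving any one item leaves some agent with zero or negative utility. However, moving the package $\{o_2,o_4\}$ to agent 1 gives utilities $(3,3)$. ⋄

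## 6 EF1 and PO

### 6.1 Small packages

We need a package that is cheap for its owner and has a favourable exchange rate between the two agents. In the next lemma, $f$ will measure the first requirement and $d$ the second.

**Lemma 1.** *Let $B$ be a finite set, let $t\in\mathbb R$, and let $f,d:2^B\to\mathbb R$ satisfy $f(\emptyset)=d(\emptyset)=0$. Suppose that $d$ is submodular and that $f(S)-f(S\setminus\{o\})\le t$ whenever $o\in S\subseteq B$. If $f(B)>0$ and $d(B)\ge0$, then some $S\subseteq B$ satisfies*
$$0<f(S)\le t\qquad\text{and}\qquad d(S)\ge0 .$$

*Proof.* Choose an inclusion-minimal $S\subseteq B$ with $f(S)>0$ and $d(S)\ge0$. It is non-empty, say $S=\{o_1,\dots,o_r\}$. By submodularity,
$$\sum_{i=1}^r\big[d(S)-d(S\setminus\{o_i\})\big]\le\sum_{i=1}^r\big[d(\{o_1,\dots,o_i\})-d(\{o_1,\dots,o_{i-1}\})\big]=d(S).$$
Hence some $o\in S$ has $d(S)-d(S\setminus\{o\})\le d(S)/r\le d(S)$, which gives $d(S\setminus\{o\})\ge0$. Minimality then forces $f(S\setminus\{o\})\le0$. Therefore $f(S)\le t$. ⋄

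### 6.2 The case of equal entitlements

We now prove our main theorem. Inequality (1) is the marginal EF1 condition of Caragiannis et al. [2019], with a removed item that depends only on the owner.

**Theorem 1.** *Consider a problem with submodular utilities, of arbitrary sign, that has an IR allocation. Let $A$ be a Nash allocation. For each agent $b$ with $A_b\neq\emptyset$, let $g_b\in A_b$ maximise $u_b(o)$ over $o\in A_b$. Then $A$ is IR and PO, and for every such $b$ and every $a\ne b$,*
$$u_a(A_a)\ \ge\ u_a\big(A_a\cup(A_b\setminus\{g_b\})\big)-u_a(A_a).\tag{1}$$

*Proof.* $A$ is IR by definition and PO by Remark 1. Fix $a$ and $b$, and put
$$P=u_a(A_a),\qquad Q=u_b(A_b),\qquad t=u_b(g_b),\qquad B=A_b\setminus\{g_b\}.$$
If a set $S\subseteq B$ moves from $b$ to $a$, then $a$ gains $x(S)$ and $b$ loses $y(S)$, where
$$x(S)=u_a(A_a\cup S)-P,\qquad y(S)=Q-u_b(A_b\setminus S).$$
Both functions vanish at $\emptyset$. The function $x$ is submodular. So is $-y$, because taking complements preserves submodularity.

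Suppose that (1) fails, so $x(B)>P\ge0$. Moving $B$ is not a Pareto improvement, and hence
$$y(B)=Q-t>0.$$

We apply Lemma 1 with $f=y$ and
$$d(S)=y(B)\,x(S)-x(B)\,y(S).$$
The function $d$ is a positive combination of $x$ and $-y$, so it is submodular. It satisfies $d(\emptyset)=d(B)=0$. For $o\in S\subseteq B$, the submodularity of $u_b$ gives
$$y(S)-y(S\setminus\{o\})=u_b\big((A_b\setminus S)\cup\{o\}\big)-u_b(A_b\setminus S)\le u_b(o)\le t.$$
The lemma therefore yields a set $S\subseteq B$ with $0<y(S)\le t$ and
$$(Q-t)\,x(S)\ \ge\ x(B)\,y(S)\ >\ P\,y(S).\tag{2}$$
In particular, $x(S)>0$ and $Q>t>0$.

Move $S$ from $b$ to $a$. Their new utilities are $P+x(S)>0$ and $Q-y(S)\ge Q-t>0$. No other utility changes, so the new allocation is IR.

*Case 1*: Let $P=0$. Then the number of agents with positive utility has increased.

*Case 2*: Let $P>0$. Then the same agents have positive utility as before. By (2),
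$$\big(P+x(S)\big)\big(Q-y(S)\big)\ \ge\ PQ-P\,y(S)+(Q-t)\,x(S)\ >\ PQ,$$
so the product has increased.

Both cases contradict the choice of $A$. ⋄

**Corollary 1.** *For any number of agents with additive utilities, if an IR allocation exists, then every Nash allocation is IR, EF1$^g$ and PO. In particular, an EF1 and PO allocation exists if some agent has $u_a([m])\ge0$, and hence if the utilities are normalised with $c\ge0$.*

*Proof.* If $A_b\ne\emptyset$, then (1) reads $u_a(A_a)\ge u_a(A_b\setminus\{g_b\})$. By IR, nobody envies an empty bundle. The last claim follows from Section 5. ⋄

The guarantee weakens gradually as a problem moves away from individual rationality.

**Corollary 2.** *Consider any problem with additive utilities. Suppose that some allocation gives each agent $a$ utility at least $-e_a$, where $e_a\ge0$. Then there is a PO allocation $A$ such that, for all $a\neq b$, some $R\subseteq A_b$ with $|R|\le1$ satisfies*
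$$u_a(A_a)+e_a\ \ge\ u_a(A_b\setminus R).$$

*Proof.* For each $a$ with $e_a>0$, add an item worth $e_a$ to $a$ and $0$ to everyone else. The enlarged problem has an IR allocation, so Corollary 1 gives an EF1$^g$ and PO allocation of it. By PO, each new item is held by the agent who values it.

Delete the new items. The result is PO, because any Pareto improvement would extend to the enlarged problem. Agent $a$'s own utility falls by $e_a$, and their utilities for the other bundles do not change. ⋄

### 6.3 The case of unequal entitlements

We can also choose the package to be small for the envious agent. This gives the *weak weighted EF1* guarantee of Chakraborty et al. [2021]. It says that weighted envy is eliminated either by removing a good from the envied bundle or by copying that good to the envious agent.

**Theorem 2.** *Consider a problem with additive utilities and positive entitlements that has an IR allocation. Every weighted Nash allocation $A$ is IR and PO. For all $a\ne b$, it satisfies*
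$$\frac{u_a(A_a)}{w_a}\ \ge\ \frac{u_a(A_b)}{w_b}-\frac{t}{\min\{w_a,w_b\}},$$
*where $t=\max\big(\{0\}\cup\{u_a(o):o\in A_b\}\big)$.*

*Proof.* Only the inequality needs proof. Put $P=u_a(A_a)$, $Q=u_b(A_b)$, $X=u_a(A_b)$ and $r=w_b/w_a$. If the inequality fails, then
$$X>rP+\max\{1,r\}\,t.$$
Thus $X>0$. Since moving all of $A_b$ to $a$ is not a Pareto improvement, $Q>0$.

Apply Lemma 1 on $A_b$ with $f=u_a$ and $d=Qu_a-Xu_b$. We get a set $S\subseteq A_b$ whose value $x=u_a(S)$ satisfies $0<x\le t<X$ and $u_b(S)\le Qx/X$.

Move $S$ to $a$. Then $a$ has utility $P+x>0$, and $b$ has utility at least $Q(1-x/X)>0$. If $P=0$, more agents now have positive utility, which is a contradiction. If $P>0$, it suffices to show that
$$(1-x/X)^r>\frac{P}{P+x},$$
because the weighted product then increases.

*Case 1*: Let $r\ge1$. Then $X>r(P+x)$, and Bernoulli's inequality gives
$$(1-x/X)^r\ge1-\frac{rx}{X}>\frac{P}{P+x}.$$

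*Case 2*: Let $r<1$. Then $X-x>rP$, and Bernoulli's inequality gives
$$(1-x/X)^{-r}=\Big(1+\frac{x}{X-x}\Big)^r\le1+\frac{rx}{X-x}<\frac{P+x}{P}.$$

Both cases contradict the choice of $A$. ⋄

## 7 EF1, fPO and computation

For additive goods, EF1 is compatible with fPO, and an EF1 and PO allocation can be found in pseudo-polynomial time [Barman et al., 2018]. Corollary 1 cannot be strengthened in either direction.

Mackenzie and Suzuki [2026] gave a problem with three agents and four items where EF1 and fPO conflict. The next problem follows their idea of forcing a good and a bad into one bundle, and has a positive total.

**Proposition 1.** *There is a problem with 3 agents and normalised additive utilities with $c>0$, for 3 pure goods and 1 pure bad, in which no allocation is EF1 and fPO.*

*Proof.* The following utilities have $c=4$.

| | $g$ | $h$ | $z_1$ | $z_2$ |
|---|---|---|---|---|
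| agents 1, 2 | $6$ | $-4$ | $1$ | $1$ |
| agent 3 | $6$ | $-6$ | $2$ | $2$ |

Suppose that $g$ and $h$ have different owners. The owner of $h$ has utility at most $-2$, and at most $4$ after removing one of their items. They value the bundle containing $g$ at $6$ or more, and at $0$ or more after one removal. This violates EF1.

So an EF1 and fPO allocation gives $g$ and $h$ to one agent. Let $\lambda$ be its weights. That agent is not agent 3, since this would require both $\lambda_3\ge\lambda_1$ and $6\lambda_3\le4\lambda_1$.

By symmetry, let it be agent 1. Then $\lambda_1\ge\lambda_2$ and $4\lambda_1\le6\lambda_3$, so $2\lambda_3>\lambda_1\ge\lambda_2$. Agent 3 therefore gets both $z_1$ and $z_2$. Agent 2 gets nothing and envies agent 3 after either removal, a contradiction. ⋄

Hence no method that always returns an fPO allocation can prove Corollary 1.

For a fixed number of agents with additive integer utilities, a Nash allocation can be found in pseudo-polynomial time by listing the reachable utility vectors item by item. For an unbounded number of agents, finding any allocation with its fairness and efficiency guarantee is hard.

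**Theorem 3.** *Computing an EF1$^g$ and PO allocation is strongly NP-hard, even with normalised additive utilities for pure goods and pure bads and with $c>0$.*

*Proof.* Given an instance of 3-PARTITION, take $q$ agents and put $R=W+2$. For each agent, create $W+1$ *coins*, each worth $R+1$ to that agent and $R$ to the others. For each size $s_j$, create a *job* worth $-Rs_j$ to everyone. The utilities are normalised with $c=Rq+W+1>0$.

Let $A$ be EF1$^g$ and PO. Let $v_a$ be the number of coins in $A_a$ minus the total size of the jobs in $A_a$. Then
$$u_a(A_a)\le Rv_a+W+1<R(v_a+1).$$
Agent $a$ values $A_b$ at $R(v_b-1)$ or more, even after one removal. Hence EF1$^g$ gives $v_b\le v_a+1$ for all $a,b$. The $q$ integers $v_a$ sum to $q$, so they all equal $1$. Consequently $u_a(A_a)\le R+W+1$, with equality only if $a$ holds all of their own coins.

In a yes-instance, we can give each agent their own coins and jobs of total size $W$. Everyone then has utility $R+W+1$. By PO, $A$ must also attain equality for every agent. So each agent holds exactly $W+1$ coins, and their jobs have total size $W$.

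Thus the instance is a yes-instance exactly when $A$ splits the jobs into groups of total size $W$. The construction and all its numbers have polynomial size. ⋄

## 8 EQ1, JF1 and PO

### 8.1 Existence

Individual rationality also matters for equitability. When it is attainable, the leximin argument of Aleksandrov [2020] never needs to duplicate a bad.

**Remark 2.** With additive utilities for pure goods and bads, if an IR allocation exists, then every leximin allocation $A$ is EQ1 and PO. Indeed, $A$ is IR. If $u_a(A_a)<u_b(A_b)$, then $u_b(A_b)>0$, so $A_b$ contains a pure good $o$. We must have $u_a(A_a)\ge u_b(A_b\setminus\{o\})$, since otherwise moving $o$ to $a$ would raise the smaller of the two utilities.

The assumption cannot be dropped.

**Proposition 2.** *There is a problem with 3 agents and normalised additive utilities for 1 pure good and 3 pure bads in which no allocation is EQ1 and PO.*

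*Proof.* The following utilities have $c=-9$. Suppose that $A$ is EQ1 and PO.

| | $g$ | $h$ | $z_1$ | $z_2$ |
|---|---|---|---|---|
| agents 1, 2 | $4$ | $-3$ | $-5$ | $-5$ |
| agent 3 | $3$ | $-10$ | $-1$ | $-1$ |

*Case 1*: Let $g\in A_3$. Then $h\notin A_3$, since otherwise moving $\{g,h\}$ to agent 1 would benefit both agents. So agent 3 has utility at least $1$, and at least $-2$ after one removal. The owner of $h$ has utility at most $-3$, and at most $0$ after one removal. This violates EQ1.

*Case 2*: Let $g\notin A_3$. By symmetry, let $g\in A_1$. Then no $z_i$ lies in $A_1$, since otherwise moving $\{g,z_i\}$ to agent 3 would benefit both agents. Hence $u_1(A_1)>0$.

Agents 2 and 3 hold only bads, so removing one of their items leaves them below agent 1. EQ1 therefore requires each of them to have utility at least $u_1(A_1\setminus\{g\})$. This is impossible if $A_1=\{g\}$. If $A_1=\{g,h\}$, it forces $A_2=\emptyset$ and $A_3=\{z_1,z_2\}$. But then agents 3 and 2 violate EQ1. ⋄

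By contrast, leximin is JF1 and PO for all additive problems with pure goods and bads [Aleksandrov, 2020]. So the duplication of bads in that result cannot be replaced by their removal.

### 8.2 Computation

Duplication has a computational price. In the next reduction, two agents find every bad cheap, which forces all utilities in a JF1 allocation to be nearly equal. PO then forces an exact packing.

**Theorem 4.** *For every fixed $k\ge1$, computing a JF$k$ and PO allocation of pure bads with additive utilities is strongly NP-hard.*

*Proof.* Given an instance of 3-PARTITION, put
$$D=4kq(W+1),\qquad K=(3q+k)(D+1),\qquad T=(4W+2)kK.$$
There are $q$ *slow* agents and two *fast* agents $\alpha$ and $\beta$. The items are $3q$ *jobs* and $2T$ *crumbs*. The table gives their costs, that is, their negated utilities.

| | job $j$ | crumb |
|---|---|---|
| slow agent | $4kKs_j$ | $K$ |
| $\alpha$ | $D$ | $1$ |
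| $\beta$ | $D+1$ | $1$ |

The number of items and all costs are polynomially bounded. Let $A$ be JF$k$ and PO, and write $L_a=-u_a(A_a)$ for the *load* of agent $a$.

*Step 1: upper bounds.* No item costs a fast agent more than $D+1$. So JF$k$ gives
$$L_a\le\min\{L_\alpha,L_\beta\}+k(D+1)\quad\text{for every agent }a.\tag{3}$$
Also, $L_\alpha+L_\beta\le2T+3q(D+1)$. Hence every load is at most $T+K$, which is less than $4kK(W+1)$.

It follows that each slow agent holds jobs of total size at most $W$, and fewer than $4k(W+1)$ crumbs. Together, the slow agents hold fewer than $D$ crumbs.

*Step 2: lower bounds.* The fast agents hold more than $2T-D$ crumbs, so one of them has load above $T-D$. By (3), both have load at least $T-D-k(D+1)\ge T-K$.

The jobs of $\alpha$ contribute at most $3qD\le K$ to its load. So $\alpha$ holds at least $T-2K\ge D$ crumbs. If $\beta$ held a job, exchanging it for $D$ of these crumbs would keep $L_\alpha$ unchanged and decrease $L_\beta$. By PO, $\beta$ holds only crumbs.

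The JF$k$ condition of $\beta$ towards a slow agent $a$ now gives
$$L_a\ \ge\ L_\beta-kK\ \ge\ T-2kK\ =\ 4kKW.\tag{4}$$

*Step 3: the packing.* Consider a yes-instance, and suppose that $\alpha$ holds a job. Then
$$L_\alpha+L_\beta>(2T-D)+D=2T.$$
Build another allocation as follows. Each slow agent gets jobs of total size exactly $W$ and no crumbs. Agent $\alpha$ gets $L_\alpha$ crumbs, which is possible because $L_\alpha$ is an integer and $L_\alpha\le T+K\le2T$. Agent $\beta$ gets the remaining $2T-L_\alpha<L_\beta$ crumbs.

By (4), no slow agent is worse off. Agent $\alpha$ is indifferent and $\beta$ is better off, which contradicts PO.

So, in a yes-instance, the slow agents hold all the jobs. By Step 1, each of them holds total size exactly $W$. In a no-instance, no allocation has this form. Inspecting $A$ therefore decides the instance. ⋄

Since JFX implies JF1, computing a JFX and PO allocation is also strongly NP-hard. This settles the computational questions of Freeman et al. [2020] for both DEQ1+PO and DEQX+PO.

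## 9 Discussion

The proof of Theorem 1 uses only one-way transfers between two agents. The package in Lemma 1 can be found with polynomially many utility queries: start from $B$, and delete an item as long as doing so keeps $f$ positive and $d$ non-negative. The proof of the lemma applies to the set at which this stops. Hence, whenever an IR allocation violates (1), we can efficiently find another that is better in the Nash order.

Some assumption is necessary for EF1$^g$, because a single pure bad already rules it out. The same example has an EF1 and PO allocation, so individual rationality is sufficient but not necessary for that weaker combination.

## 10 Conclusions

We proved that additive mixed manna has an EF1 and PO allocation, for any number of agents, whenever it has an IR allocation. Under the same assumption, we obtained marginal EF1 for submodular utilities and weak weighted EF1 for additive ones, each together with PO. Without it, we showed for additive utilities that EQ1 and PO can conflict on pure items, and that JF1 and PO are strongly NP-hard to compute together.

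Two questions arise for additive problems with an IR allocation. Theorem 3 concerns EF1$^g$, so can ordinary EF1 and PO be computed efficiently when $c\ge0$? And can the guarantee of Theorem 2 be strengthened to weighted EF1 by a different solution?
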